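# Model Selection for High-Dimensional Autoregressions with Measurement Errors of Unknown Variance: the $n^{-1/6}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the coefficients of a sparse autoregression must be for its lags to be selected consistently, when the series is observed with white measurement errors of unknown variance. The answer is $n^{-1/6}$. If the nonzero coefficients have modulus at least $L$, the minimax probability of selecting a wrong Gaussian model decays like $\exp\{-\Theta(nL^6)\}$, uniformly in the number $p$ of candidate lags, $6\le p\le n/4$. A polynomial-time procedure based on the orthogonal greedy algorithm (OGA) attains the threshold, and twelve moments suffice for it to do so. Below the threshold, consistency requires the error variance to be at most of order $L$.

**Keywords:** Autoregression, measurement error, minimax lower bound, model selection consistency, OGA, sparsity.

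## 1 Introduction

Consider a stationary autoregression observed with error,

$$x_t=\sum_{j=1}^p\beta_jx_{t-j}+\xi_t,\qquad w_t=x_t+\eta_t, \tag{1.1}$$

where $\{\xi_t\}$ and $\{\eta_t\}$ are mutually uncorrelated, centered white noises with unknown variances $\sigma_\xi^2$ and $\sigma_\eta^2$. From $w_1,\dots,w_n$ we wish to recover $N=\{j:\beta_j\ne0\}$. The number $p$ of candidate lags may be proportional to $n$.

Regressing $w_t$ on $w_{t-1},\dots,w_{t-p}$ gives the population coefficients $\beta-U$, where

$$U=\sigma_\eta^2(\Sigma_x+\sigma_\eta^2I)^{-1}\beta$$

and $\Sigma_x$ is the covariance matrix of the latent lags. The support of $\beta-U$ is in general not $N$.

Huang (2017) extends the OGA-based selection procedure of Ing and Lai (2011) to time series regressions with diagonal, unknown error covariance. His consistency theorem requires the relevant coefficients to exceed a bias term by $L$, where $p^{1/q}n^{-1/2}=o(L^2)$ and $q$ is a moment order. It also requires $\|U\|_1=O(p^{1/q}n^{-1/2})$, which is his condition (C7). Applied to (1.1) with $\|\beta\|_2$ bounded away from zero, these two conditions force $\sigma_\eta^2=o(L^2)$. Some restriction is unavoidable in a general regression, because the Gaussian errors-in-variables model is not identified (Reiersøl, 1950). Model (1.1), however, is identified. It is therefore natural to ask when the errors in (1.1) really have to vanish, and how fast.

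Estimation in (1.1) is classical when the order is known and the parameters are fixed; see Walker (1960), Pagano (1974) and Staudenmayer and Buonaccorsi (2005). Nardi and Rinaldo (2011) and Kazemipour et al. (2017) study sparse autoregressions without measurement errors. The corrected Lasso methods of Loh and Wainwright (2012) and Datta and Zou (2017) take the error covariance, or a separate estimate of it, as an input. For first-order vector autoregressions, Dalle and de Castro (2021) obtain minimax estimation rates under partial and noisy observation. Lyu, Kang and Li (2020) allow an unknown error variance in the first-order vector model, assuming that an EM algorithm starts in a neighborhood where it contracts. To our knowledge, the signal strength needed for lag selection in (1.1) has not been determined.

We show that, when the error variance is only known to be bounded, uniformly consistent selection is possible if and only if

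$$nL^6\to\infty .$$

For comparison, $nL^2\to\infty$ suffices when $\sigma_\eta^2$ is known and $p$ is fixed. The threshold contains no logarithm and does not depend on $p$ or on $\#(N)$. Above it, no condition like (C7) is needed. Below it, no method is uniformly consistent unless $\sigma_\eta^2=O(L)$. Conversely, a small multiple of $L$ is tolerated whenever $p^{1/q}n^{-1/2}=o(L^2)$.

The upper bound rests on a statistic, built from two candidate models, whose population value is $\sigma_\eta^2$ if either candidate is correct. It locates $\sigma_\eta^2$ to within $n^{-1/2}L^{-2}$, while an accuracy of order $L$ suffices for selection. The lower bound rests on an explicit pair of models with different lags whose spectral densities differ by $O(L^3)$.

Section 2 describes the procedure and Section 3 derives its convergence rate. Section 4 proves selection consistency. Section 5 gives the matching lower bounds. Auxiliary results are proved in the Appendix.

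## 2 Corrected OGA and Pairwise Comparison

We identify a real polynomial $b(z)=\sum_jb_jz^j$ with its coefficient vector, and $\|\cdot\|$ denotes the Euclidean norm. The *lag set* of $b$ is $\{j\ge1:b_j\neq0\}$. For a sequence $u$, write $(b*u)_k=\sum_jb_ju_{k-j}$. Put

$$a(z)=1-\sum_{j=1}^p\beta_jz^j,\qquad d=\sigma_\eta^2 .$$

Let $\gamma$ and $\gamma^x$ be the autocovariances of $w$ and $x$, so that $\gamma_k=\gamma_k^x+d\,1_{\{k=0\}}$. For $0\le k\le 2p$, let

$$\hat\gamma_k=\hat\gamma_{-k}=\frac1{n-k}\sum_{t=1}^{n-k}w_tw_{t+k}.$$

For $J\subseteq\{1,\dots,p\}$, write $\Gamma_J=(\gamma_{j-k})_{j,k\in J}$, and define $\Gamma_J^x$ and $\hat\Gamma_J$ likewise.

For a trial value $\theta$ of $d$, the corrected Yule–Walker residuals are

$$\hat r_k(\theta,b)=(b*\hat\gamma)_k-\theta b_k,\qquad r_k(\theta,b)=(b*\gamma)_k-\theta b_k,\qquad 1\le k\le p .$$

When $\hat\Gamma_J-\theta I$ is positive definite, let $b^{\theta,J}$ be the unique polynomial with constant term 1 and lags in $J$ such that $\hat r_k(\theta,b^{\theta,J})=0$ for all $k\in J$.

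The procedure has three inputs: a lower bound $L$ on the nonzero coefficients, an upper bound $\tau$ on $d$, and a constant $M$ specified in Section 3. Set

$$K=\min(p,\lceil L^{-2}\rceil),\qquad \lambda=\frac{L^{3/2}}{200M^4}.$$

Run the following steps for each multiple $\theta$ of $n^{-1/2}$ in $[0,\tau]$. Discard $\theta$ if a required matrix is not positive definite.

1. **OGA.** Start from $J_0=\emptyset$. For $0\le i<K$, obtain $J_{i+1}$ by adding to $J_i$ a lag $k\notin J_i$ that maximizes $|\hat r_k(\theta,b^{\theta,J_i})|$.
2. **Trim.** Let $N_\theta=\{j\in J_K:|b_j^{\theta,J_K}|\ge L/2\}$ and $\hat a^\theta=b^{\theta,N_\theta}$.
3. **Check.** Accept $\theta$ if $N_\theta\ne\emptyset$ and
$$\|\hat a^\theta\|_1\le2M,\qquad \min_{j\in N_\theta}|\hat a_j^\theta|\ge L/2,\qquad \|\hat r(\theta,\hat a^\theta)\|_\infty\le\lambda .$$

Several different lag sets may be accepted. To compare two nonconstant polynomials $b$ and $c$, we use their product:

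$$\hat V(b,c)=\frac{(bc*\hat\gamma)_{\deg b+\deg c}}{b_{\deg b}\,c_{\deg c}}. \tag{2.1}$$

For accepted $\theta$, define

$$\rho(\theta)=\max\Big\{|\theta-\theta'|:\ \theta'\text{ is accepted},\ |\hat V(\hat a^\theta,\hat a^{\theta'})-\theta'|\le|\hat V(\hat a^\theta,\hat a^{\theta'})-\theta|\Big\}.$$

Let $\hat\theta$ minimize $\rho$. The output is $\hat N=N_{\hat\theta}$ and $\hat\beta_j=-\hat a_j^{\hat\theta}$. If nothing is accepted, set $\hat\theta=0$, $\hat\beta=0$ and $\hat N=\emptyset$. For bounded $\tau$, the procedure computes $O(\sqrt n)$ OGA paths and $O(n)$ comparisons.

Noise-compensated Yule–Walker equations are standard (Kay, 1980). Diversi, Guidorzi and Soverini (2008) search over the noise variance for a model of given order. The rule that turns pairwise comparisons into an estimate follows Birgé (2006). The new ingredient is the comparison (2.1).

## 3 Uniform Convergence Rate

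Fix $M\ge3$, and let $p\le n/4$ and $0\le\tau\le M$. We make the following assumptions.

**(A1)** $\|a\|_1\le M$, $\ |a(z)|\ge1/M$ for $|z|\le1$, $\ 1/M\le\sigma_\xi^2\le M$, and $0\le\sigma_\eta^2\le\tau$.

This combines stability with weak sparsity. Put $\mu=M^{-3}$. On the unit circle,

$$\mu\le f_x(z):=\sum_k\gamma_k^xz^k=\frac{\sigma_\xi^2}{|a(z)|^2}\le\mu^{-1}.$$

Hence every $\Gamma_J^x$ has its eigenvalues in $[\mu,\mu^{-1}]$.

**(A2)** $N\ne\emptyset$, and $|\beta_j|\ge L$ for $j\in N$.

This is the strong sparsity condition. With (A1), it gives $s:=\#(N)\le M/L$. We exclude $N=\emptyset$ because $\sigma_\eta^2$ is then not identified.

**(A3)** For some $q\ge2$ and $\kappa\ge1$, $\ \max_{0\le k\le2p}E|\sqrt n(\hat\gamma_k-\gamma_k)|^q\le\kappa^q$.

**Remark.** Condition (A3) is of the same type as (C2) in Huang (2017). It holds with bounded $\kappa$ when all the $\xi_t$ and $\eta_t$ are independent with bounded moments of order $2q$. Indeed, $(w_1,\dots,w_n)$ is the image of these variables under a linear map of norm at most $M+1$. So $\hat\gamma_k$ is a quadratic form in them, whose matrix has Frobenius norm at most $(M+1)^2(n-k)^{-1/2}$. By Theorem 2 of Whittle (1960), the $q$th absolute central moment of such a form is at most a constant times the $q$th power of that norm.

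Below, $C$ denotes a large constant and $L_0\le 1$ a small one. Both depend only on $M$, and $C$ may change from line to line. We write $c_0=1/(16M^4)$.

**Theorem 1.** *Assume* (A1)–(A3) *and $L\le L_0$. Then, for $0<y\le L$,*

$$P\Big(|\hat\theta-\sigma_\eta^2|+\|\hat\beta-\beta\|>y\Big)\le p\left(\frac{C\kappa}{\sqrt n\,L^2}\right)^q+\left(\frac{C\kappa}{\sqrt n\,L^2y}\right)^q. \tag{3.1}$$

In particular, for fixed $q$ and $\kappa$, both errors are $O_p(n^{-1/2}L^{-2})$ whenever $p^{1/q}n^{-1/2}=o(L^2)$ and $nL^6\to\infty$.

The proof uses three lemmas. The first shows that the bias of (2.1) is controlled by the product of the errors of the two candidates. In the language of semiparametric statistics, the comparison is doubly robust. Write $e_k=\hat\gamma_k-\gamma_k$.

**Lemma 1.** *Let $\deg b=\deg a$, $1\le\deg c\le p$ and $m=\deg b+\deg c$. Then*

$$|b_{\deg b}c_{\deg c}|\,|\hat V(b,c)-d|\le\mu^{-1}\|b-a\|\,\|c-a\|+|(bc*e)_m| .$$

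*Proof.* By causality, $(a*\gamma^x)_k=E(\xi_tx_{t-k})=0$ for $k\ge1$. Hence $(av*\gamma^x)_m=0$ for every polynomial $v$ of degree less than $m$. Now

$$bc=(b-a)(c-a)+a(b+c-a),\qquad \deg(b+c-a)<m .$$

It follows that

$$(bc*\hat\gamma)_m=d\,b_{\deg b}c_{\deg c}+\big((b-a)(c-a)*\gamma^x\big)_m+(bc*e)_m .$$

The middle term is a Fourier coefficient of $(b-a)(c-a)f_x$. The Cauchy–Schwarz inequality and Parseval's identity bound it by $\mu^{-1}\|b-a\|\|c-a\|$. ∎

The second lemma shows that nearby trial variances cannot produce different models. Let $\mathcal C$ be the nonrandom set of pairs $(\theta,b)$ such that

- $0\le\theta\le d+\mu/2$, $\ b_0=1$ and $1\le\deg b\le p$;
- $\|b\|_1\le2M$, and each nonzero coefficient of $b$ has modulus at least $L/2$;
- $\|r(\theta,b)\|_\infty\le2\lambda$.

Since $r(d,a)=0$, the pair $(d,a)$ belongs to $\mathcal C$.

**Lemma 2.** *If $(\theta,b)$ and $(\theta',c)$ belong to $\mathcal C$, then*

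$$\|b-c\|\le L/8+4M^4|\theta-\theta'| .$$

*If moreover $|\theta-\theta'|\le c_0L$, then $b$ and $c$ have the same lag set and the same signs.*

The third lemma concerns the largest grid point $\theta_*$ not exceeding $d$. Define

$$\Delta=n^{-1/2}+\max_{|k|\le2p}|e_k|,\qquad S_1=n^{-1/2}+\Big(\sum_{k\in N}(a*e)_k^2\Big)^{1/2}.$$

**Lemma 3.** *There is $\epsilon_0\in(0,1)$, depending only on $M$, such that the following hold when $L\le L_0$ and $\Delta\le\epsilon_0L^2$.*

(i) *The value $\theta_*$ is accepted, $N_{\theta_*}=N$, $\ \hat\Gamma_N-\theta_*I\succeq(\mu/2)I$, and $\|\hat a^{\theta_*}-a\|\le CS_1$.*

(ii) *Every accepted $\theta\le d+\mu/2$ satisfies $(\theta,\hat a^\theta)\in\mathcal C$.*

Lemmas 2 and 3 are proved in the Appendix.

*Proof of Theorem 1.* We first reduce the competing lag sets to a nonrandom list. Partition the real line into the cells

$$I_0=[d-c_0L,\ d+c_0L],\qquad I_i=(d+ic_0L,\ d+(i+1)c_0L]\quad(i\ge1),$$

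and the reflections $I_{-i}$ of $I_i$ about $d$. Let $\mathcal I$ be the set of $i$ for which some $(\theta,b)\in\mathcal C$ has $\theta\in I_i$. Then $\#(\mathcal I)\le C/L$.

By Lemma 2, all members of $\mathcal C$ with $\theta\in I_i$ have a common lag set $N^{(i)}$. For $i=0$ this follows by comparison with $(d,a)$, and $N^{(0)}=N$. The sets $N^{(i)}$ are nonrandom and have at most $4M/L$ elements. Put $m_i=\max N+\max N^{(i)}$ and

$$S_2=\max_{i\in\mathcal I}\frac{|(a^2*e)_{m_i}|}{1+|i|},\qquad S_3=\max_{i\in\mathcal I}\Big(\sum_{j\in N\cup N^{(i)}}(a*e)_{m_i-j}^2\Big)^{1/2},$$

$$T=n^{-1/2}+S_2+L(S_1+S_3).$$

The Appendix shows that

$$E\Delta^q\le p\,(C\kappa n^{-1/2})^q,\qquad ET^q\le(C\kappa n^{-1/2})^q. \tag{3.2}$$

Let $\epsilon\le\epsilon_0$ be a small constant depending only on $M$, and consider the event

$$\Omega=\{\Delta\le\epsilon L^2,\ T\le\epsilon L^2y\}.$$

We work on $\Omega$. The constants in the following estimates do not depend on $\epsilon$.

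Let $\theta$ be accepted, and write $b=\hat a^{\theta_*}$, $c=\hat a^\theta$ and $t=|\theta-d|$. We claim that

$$|\hat V(b,c)-d|\le CTL^{-2}+C\epsilon t. \tag{3.3}$$

Both leading coefficients have modulus at least $L/2$. So Lemmas 1 and 3 give, with $m=\deg b+\deg c$,

$$\tfrac14L^2|\hat V(b,c)-d|\le CS_1\|c-a\|+|(bc*e)_m|. \tag{3.4}$$

Suppose first that $\theta>d+\mu/2$. We have $S_1\le T/L\le\epsilon L^2$, $\ \|c-a\|\le3M$ and $|(bc*e)_m|\le4M^2\Delta$. Thus $|\hat V(b,c)-d|\le C\epsilon$, which implies (3.3) because $t>\mu/2$.

Suppose next that $\theta\le d+\mu/2$. Then $(\theta,c)\in\mathcal C$, so $\theta\in I_i$ for some $i\in\mathcal I$, with $|i|\le t/(c_0L)$ and $m=m_i$. Lemma 2 gives $\|c-a\|\le C(L+t)$. The decomposition

$$bc=a^2+a(c-a)+(b-a)c$$

yields

$$|(bc*e)_m|\le(1+|i|)S_2+S_3\|c-a\|+2M\Delta\|b-a\|_1 .$$

The last term is at most $C\Delta\sqrt s\,S_1\le CLS_1$. The right side of (3.4) is therefore at most $CT(1+t/L)$. Since $T\le\epsilon L^3$, (3.3) follows.

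Now let $\theta$ be any of the values over which the maximum defining $\rho(\theta_*)$ is taken. Using (3.3) and $|\theta_*-d|\le n^{-1/2}\le T$, we get

$$|\theta-\theta_*|\le2|\hat V(b,c)-\theta_*|\le CTL^{-2}+C\epsilon|\theta-\theta_*| .$$

For small $\epsilon$, this gives $\rho(\theta_*)\le CTL^{-2}$. Because $\hat V$ is symmetric, any two accepted values satisfy $|\theta-\theta'|\le\max\{\rho(\theta),\rho(\theta')\}$. Since $\hat\theta$ minimizes $\rho$,

$$|\hat\theta-\theta_*|\le\rho(\theta_*)\le C\epsilon y,\qquad |\hat\theta-d|\le C\epsilon y .$$

For small $\epsilon$, it follows that $\hat\theta\in I_0$, so $\hat N=N$, and that $\hat\Gamma_N-\hat\theta I\succeq(\mu/4)I$. The equations defining $\hat a^{\hat\theta}$ read

$$(\hat\Gamma_N-\hat\theta I)(\hat a^{\hat\theta}-a)_N=-(a*e)_N-(d-\hat\theta)a_N .$$

Hence $\|\hat\beta-\beta\|\le C(S_1+|\hat\theta-d|)\le C\epsilon y$. We can thus fix $\epsilon$ so that $|\hat\theta-d|+\|\hat\beta-\beta\|\le y$ on $\Omega$. Markov's inequality and (3.2) bound $P(\Omega^c)$ by the right side of (3.1). ∎

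## 4 Model Selection Consistency

Let $\operatorname{sgn}\beta\in\{-1,0,1\}^p$ be the vector of signs of $\beta$. Recovering it recovers $N$.

**Theorem 2.** *Assume* (A1)–(A3) *and $L\le L_0$. Then*

$$P(\operatorname{sgn}\hat\beta\ne\operatorname{sgn}\beta)\le p\left(\frac{C\kappa}{\sqrt n\,L^2}\right)^q+\left(\frac{C\kappa}{\sqrt n\,L^3}\right)^q. \tag{4.1}$$

*If $\tau\le c_0L$, the second term may be omitted.*

*Proof.* The nonzero entries of $\hat\beta$ and $\beta$ have modulus at least $L/2$. Their signs therefore agree when $\|\hat\beta-\beta\|\le L/4$, and (4.1) follows from Theorem 1 with $y=L/4$.

If $\tau\le c_0L$, every grid point is within $c_0L$ of $d$. On $\{\Delta\le\epsilon_0L^2\}$, Lemma 3 shows that some value is accepted. Lemmas 2 and 3 show that every accepted polynomial has the signs of $a$. The first bound in (3.2) completes the proof. ∎

**Remark.** Let $q$ and $\kappa$ be fixed, and suppose that $p^{1/q}n^{-1/2}=o(L^2)$, as in Huang (2017). The procedure is then uniformly consistent if either $nL^6\to\infty$ or $\tau\le c_0L$. For $q\ge6$, the condition $nL^6\to\infty$ alone suffices, because $p^{1/q}n^{-1/2}\le n^{-1/3}$. Thus twelve moments of independent innovations and errors are enough for every $p\le n/4$.

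For Gaussian series the error probability is exponentially small.

**Theorem 3.** *Assume* (A1), (A2) *and $L\le L_0$, and let $\{w_t\}$ be Gaussian. Then*

$$P(\operatorname{sgn}\hat\beta\ne\operatorname{sgn}\beta)\le C\exp(-nL^6/C).$$

*Proof.* The covariance matrix of $(w_1,\dots,w_n)$ has norm at most $M^3+M$. Diagonalizing the quadratic form $\hat\gamma_k$ gives

$$e_k=\sum_{i=1}^n\nu_i(Z_i^2-1),\qquad |\nu_i|\le C/n,$$

with independent standard normal $Z_i$. By Bernstein's inequality, $(E|e_k|^q)^{1/q}\le C(\sqrt{q/n}+q/n)$. So (A3) holds with $\kappa=C\sqrt q$ for every $2\le q\le n$. The procedure itself does not depend on $q$.

Take $q=nL^6/C_1$, where $C_1\ge1$ is large enough that the ratio in the second term of (4.1) is at most $e^{-2}$. If $q<6$, the assertion is trivial after enlarging $C$. If $q\ge6$, then $pL^q\le nL^6=C_1q$, and the right side of (4.1) is at most

$$(pL^q+1)e^{-2q}\le(C_1q+1)e^{-2q}\le(C_1+1)e^{-q}. \qquad ∎$$

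## 5 Lower Bounds and Examples

Let $\mathcal G$ be the class of Gaussian models (1.1) satisfying (A1) and (A2). Define

$$\mathcal R=\inf_{\tilde N}\sup_{\mathcal G}P(\tilde N\ne N),\qquad \mathcal R_{\rm sgn}=\inf_{\tilde\beta}\sup_{\mathcal G}P(\operatorname{sgn}\tilde\beta\ne\operatorname{sgn}\beta),$$

where the infima are over all procedures based on $w_1,\dots,w_n$.

**Theorem 4.** *Let $L\le L_0$ and $132L\le\tau\le M$. For $6\le p\le n/4$,*

$$\tfrac14\exp(-CnL^6)\le\mathcal R\le C\exp(-nL^6/C). \tag{5.1}$$

*The same bounds hold for $\mathcal R_{\rm sgn}$ when $2\le p\le n/4$. In both problems, uniform consistency is possible if and only if $nL^6\to\infty$.*

We use a standard two-point bound, proved in the Appendix. Spectral densities are normalized as $f(z)=\sum_k\gamma_kz^k$, $|z|=1$.

**Lemma 4.** *Let $P$ and $P'$ be the laws of $n$ consecutive observations of centered stationary Gaussian series with spectral densities $f$ and $f'$. If $f'\ge\mu$ and $\sup|f-f'|\le\zeta\le\mu/2$, then every event $F$ satisfies*

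$$P(F^c)+P'(F)\ge\tfrac12\exp(-n\zeta^2/\mu^2).$$

*Proof of Theorem 4.* The upper bounds follow from Theorem 3.

For a real polynomial $G$, write $|G(z)|^2=\sum_kg_kz^k$ on the unit circle, and let

$$H_G(z)=g_0+2\sum_{k\ge1}g_kz^k .$$

Then $\operatorname{Re}H_G=|G|^2$ on the circle. For $\delta>0$, put

$$A_\pm=G\,(1\pm\delta H_G).$$

Since $|1+\delta H_G|^2-|1-\delta H_G|^2=4\delta|G|^2$, we have the exact identity

$$\frac1{|A_-|^2}-\frac1{|A_+|^2}=\frac{4\delta}{|1-\delta^2H_G^2|^2} \tag{5.2}$$

wherever $A_\pm\neq0$ on the circle.

Consider two Gaussian models with autoregressive polynomials $A_\pm/A_\pm(0)$ and innovation variances $A_\pm(0)^{-2}$. Give the plus model error variance $4\delta$, and the minus model no measurement error. Their observed spectral densities are

$$f_+=|A_+|^{-2}+4\delta,\qquad f_-=|A_-|^{-2}.$$

If $H_G$ stays bounded as $\delta\to0$, then (5.2) gives

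$$\sup|f_+-f_-|=O(\delta^3). \tag{5.3}$$

Take $\delta=33L$, so that $4\delta\le\tau$. It remains to choose $G$.

**Example 1 (opposite signs).** Let $G=1+z/4$. Then $H_G=17/16+z/2$, and $A_\pm$ have degree two. Their coefficients at lag 1 are $1/4+O(\delta)$, and their coefficients at lag 2 are $\pm\delta/8$.

**Example 2 (different lags).** Let $G_u=1+z/4+uz^2+z^3/4$. Direct multiplication gives

$$H_{G_0}=\tfrac98+\tfrac12z+\tfrac18z^2+\tfrac12z^3,$$

$$G_0H_{G_0}=\tfrac98+\tfrac{25}{32}z+\tfrac14z^2+\tfrac{13}{16}z^3+\tfrac14z^4+\tfrac1{32}z^5+\tfrac18z^6 .$$

With $G=G_u$, the coefficient of $A_+$ at lag 2 is $u+\delta(G_uH_{G_u})_2$. By the implicit function theorem, it vanishes for some $u=-\delta/4+O(\delta^2)$. For this $u$, the coefficient of $A_-$ at lag 2 is $2u$. Up to factors $1+O(\delta)$, the coefficients are as follows, and the zero entry is exact.

| lag | 1 | 2 | 3 | 4 | 5 | 6 |
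|---|---|---|---|---|---|---|
| $A_+$ | $1/4$ | $0$ | $1/4$ | $\delta/4$ | $\delta/32$ | $\delta/8$ |
| $A_-$ | $1/4$ | $-\delta/2$ | $1/4$ | $-\delta/4$ | $-\delta/32$ | $-\delta/8$ |

The two lag sets are $\{1,3,4,5,6\}$ and $\{1,\dots,6\}$.

In both examples, $A_\pm(0)=1+O(\delta)$, $\ \|A_\pm\|_1\le3/2+O(\delta)$, and $|A_\pm|\ge1/2-O(\delta)$ on the closed unit disc. Every nonzero normalized coefficient has modulus at least $(33/32)L\{1-O(L)\}$. So all four models belong to $\mathcal G$ when $L\le L_0$.

Apply Lemma 4 and (5.3), with $F$ the event that the procedure gives the correct answer for the plus model. The larger of the two error probabilities is at least $\frac14\exp(-CnL^6)$. Example 1 gives the bound for $\mathcal R_{\rm sgn}$, and Example 2 gives the bound for $\mathcal R$. ∎

Theorems 2 and 4 also identify the order of the error variance that can be tolerated below the threshold.

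**Corollary.** *Let $6\le p\le n/4$ and $n^{-1/4+\alpha}\le L=O(n^{-1/6})$ for some fixed $\alpha>0$. Then $\mathcal R\to0$ if $\tau\le c_0L$, whereas $\liminf\mathcal R>0$ if $\tau\ge132L$.*

*Proof.* For the first assertion, use the last statement of Theorem 2 with a fixed $q>\max\{2,1/(2\alpha)\}$. The second follows from (5.1). ∎

**Example 3 (the rate for the error variance).** The rate $n^{-1/2}L^{-2}$ for $\sigma_\eta^2$ in Theorem 1 is also optimal. Let $v=n^{-1/2}L^{-2}$, and suppose that $v\le\min(\tau,1/2)$ and $L\le L_0$. Compare two first-order models in $\mathcal G$:

- the first has coefficient $2L$, latent variance $1$ and no measurement error;
- the second has coefficient $2L/(1-v)$, latent variance $1-v$ and error variance $v$.

Their observed autocovariances agree at lags 0 and 1. At lag $k\ge2$ they differ by $(2L)^k\{(1-v)^{1-k}-1\}$. The spectral densities therefore differ by at most $CvL^2=Cn^{-1/2}$. By Lemma 4, any estimator of $\sigma_\eta^2$ errs by at least $v/2$, with probability bounded away from zero, in one of the two models.

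**Remark.** The constants are not optimized. For $2\le p\le5$, Theorem 4 determines the threshold for sign recovery, but gives only a sufficient condition for recovering $N$.

## Appendix

**Proof of Lemma 2.** Let $J$ be the union of the two lag sets, so that $\#(J)\le8M/L$. Since $b_0=c_0$,

$$r_J(\theta,b)-r_J(\theta',c)=(\Gamma_J-\theta I)(b-c)_J+(\theta'-\theta)c_J .$$

Also $\Gamma_J-\theta I=\Gamma_J^x+(d-\theta)I\succeq(\mu/2)I$. Therefore

$$\|b-c\|\le\frac2\mu\Big(4\lambda\sqrt{8M/L}+2M|\theta-\theta'|\Big)\le\frac L8+4M^4|\theta-\theta'| .$$

When $|\theta-\theta'|\le c_0L$, the bound is at most $3L/8$. A disagreement in support or sign would force $\|b-c\|\ge L/2$. ∎

**Proof of Lemma 3.** The constants $C$ below do not depend on $\epsilon_0$.

For small $L_0$, we have $K+s\le3L^{-2}$. Every entry of $\hat\Gamma_J-\theta_*I-\Gamma_J^x$ has modulus at most $\Delta$. Thus, if $3\epsilon_0\le\mu/2$,

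$$\frac\mu2I\preceq\hat\Gamma_J-\theta_*I\preceq\frac2\mu I\qquad\text{whenever }\#(J)\le K+s. \tag{A.1}$$

In particular, $\theta_*$ is not discarded.

We use the usual geometric convergence argument for greedy methods (see Shalev-Shwartz, Srebro and Zhang, 2010). For $b_0=1$, define

$$Q(b)=\sum_{j,k=0}^pb_jb_k\hat\gamma_{j-k}-\theta_*\sum_{j=1}^pb_j^2 .$$

Its gradient in $(b_1,\dots,b_p)$ is $2\hat r(\theta_*,b)$. By (A.1), $b^{(i)}:=b^{\theta_*,J_i}$ minimizes $Q$ over polynomials with lags in $J_i$. Put

$$D_i=Q(b^{(i)})-Q(a),\qquad R_i=\|\hat r(\theta_*,b^{(i)})\|_\infty,\qquad h=a-b^{(i)} .$$

The vector $h$ is supported on $J_i\cup N$, and the gradient at $b^{(i)}$ vanishes on $J_i$. Expanding $Q$ about $b^{(i)}$ gives

$$D_i\le2R_i\sqrt s\,\|h\|-\frac\mu2\|h\|^2\le\frac{2sR_i^2}\mu .$$

Optimizing only the newly selected coordinate lowers $Q$ by $R_i^2/(\hat\gamma_0-\theta_*)\ge\mu R_i^2/2$. Hence

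$$D_{i+1}\le\Big(1-\frac{\mu^2}{4s}\Big)D_i .$$

We have $D_0\le C$ and $s\le M/L$. If $K=\lceil L^{-2}\rceil$, it follows that

$$D_K\le C\exp\{-\mu^2/(4ML)\}. \tag{A.2}$$

If $K=p$, then $D_K\le0$, so (A.2) again holds.

Next, $\hat r_k(\theta_*,a)=(a*e)_k+(d-\theta_*)a_k$, so $\|\hat r(\theta_*,a)\|_\infty\le M\Delta$. Expanding $Q$ about $a$ gives

$$D_K\ge\frac\mu2\|b^{(K)}-a\|^2-2M\Delta\sqrt{K+s}\,\|b^{(K)}-a\| .$$

Together with (A.2), this yields

$$\|b^{(K)}-a\|\le C\epsilon_0L+C\exp\{-\mu^2/(8ML)\}<L/2$$

for small $\epsilon_0$ and $L_0$. By (A2), trimming returns exactly $N$.

For the refitted polynomial $b=\hat a^{\theta_*}$, (A.1) gives

$$\|b-a\|\le\frac2\mu\|\hat r_N(\theta_*,a)\|\le CS_1\le C\sqrt s\,\Delta\le C\epsilon_0L^{3/2}.$$

Hence $\|b-a\|_1\le C\epsilon_0L$. Moreover,

$$\hat r_k(\theta_*,b)=((b-a)*\gamma^x)_k+(b*e)_k+(d-\theta_*)b_k,$$

so that

$$\|\hat r(\theta_*,b)\|_\infty\le\mu^{-1}\|b-a\|+\|b\|_1\Delta\le C\epsilon_0L^{3/2}.$$

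For small $\epsilon_0$, all the acceptance conditions hold. This proves (i).

For (ii), any accepted $\theta$ satisfies $\|r(\theta,\hat a^\theta)\|_\infty\le\lambda+2M\Delta\le2\lambda$. The other conditions defining $\mathcal C$ follow from the acceptance rule. ∎

**Proof of (3.2).** Write $\|X\|_{L^q}=(E|X|^q)^{1/q}$. The bound for $\Delta$ follows by summing (A3) over $0\le k\le2p$.

Each $e_k$ occurring in $S_1$, $S_2$ or $S_3$ has a nonrandom index with $|k|\le2p$. For the convolutions that occur there, Minkowski's inequality gives

$$\|(a*e)_k\|_{L^q}\le M\kappa n^{-1/2},\qquad \|(a^2*e)_k\|_{L^q}\le M^2\kappa n^{-1/2}.$$

Since $q\ge2$,

$$ES_2^q\le(M^2\kappa n^{-1/2})^q\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le(C\kappa n^{-1/2})^q .$$

Each sum of squares in $S_1$ and $S_3$ has at most $5M/L$ terms. By Minkowski's inequality in $L^{q/2}$, its square root has $L^q$ norm at most $C\kappa(nL)^{-1/2}$. Consequently,

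$$\|S_1\|_{L^q}\le\frac{C\kappa}{\sqrt{nL}},\qquad \|S_3\|_{L^q}\le\#(\mathcal I)^{1/q}\frac{C\kappa}{\sqrt{nL}}\le\frac{C\kappa}{\sqrt n\,L}.$$

Substituting into the definition of $T$ gives $\|T\|_{L^q}\le C\kappa n^{-1/2}$. ∎

**Proof of Lemma 4.** Let $\Sigma$ and $\Sigma'$ be the two Toeplitz covariance matrices. Then $\Sigma'\succeq\mu I$, and $\Sigma-\Sigma'$ has operator norm at most $\zeta$. So the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ are $1+\nu_i$ with $|\nu_i|\le\zeta/\mu\le1/2$. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P,P')=\frac12\sum_{i=1}^n\{\nu_i-\log(1+\nu_i)\}\le\frac{n\zeta^2}{\mu^2}.$$

The conclusion follows from the Bretagnolle–Huber inequality $P(F^c)+P'(F)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). ∎
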